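# A Short Proof of Convergence and Generalization for Nonconvex SGD with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Huang, Shen, Xu and Wang (CVPR 2025) bound the population gradient of nonconvex stochastic gradient descent with weight decay (SGDW) under small and large decay. Their argument combines a convergence theorem, two stability estimates, and a theorem converting stability into generalization. We prove both their convergence theorem and their generalization theorem from first principles, without stability. A single descent inequality controls the gradients and the weights together. For small decay, Jensen's inequality over the unsampled examples then passes to the population. For large decay, a triangle inequality through the origin does so. The statistical terms also improve, from $\sqrt{T/n}$ to $\min\{1,T/n\}$ and from $T^{1/4}/\sqrt n$ to $1/\sqrt n$.

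## 1. Introduction

Given examples $S=(\xi_1,\dots,\xi_n)$ drawn independently from a distribution $\mathcal D$, empirical risk minimization is the problem

$$\min_{w\in\mathbb R^d} f_S(w):=\frac1n\sum_{i=1}^n f(w;\xi_i).$$

It stands in for minimizing the population risk $f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$. For nonconvex losses, convergence is measured by $\|\nabla f_S\|$ and generalization by $\|\nabla f\|$.

### 1.1. SGD with Weight Decay

> **Algorithm 1 (SGDW).** Choose $\gamma>0$, $0<\alpha\le1$ and a starting point $w^1$. For $t=1,\dots,T$:
>
> 1. Draw $i_t$ uniformly from $\{1,\dots,n\}$ and set $g^t=\nabla f(w^t;\xi_{i_t})$.
> 2. Set $w^{t+1}=\alpha w^t-\gamma g^t$.

The main result of Sun et al. [8, Theorem 2] assumes $L$-smooth losses with $L\le1$, bounded gradients and bounded variances. For $\gamma=1/\sqrt T$, it states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|=
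\begin{cases}
\mathcal O\Big(\dfrac1{T^{1/4}}+\sqrt{\dfrac Tn}\Big), & 1-\alpha\le\dfrac1{2T},\\[3mm]
\mathcal O\Big(\dfrac1{\sqrt{1-\delta_T}\,T^{1/4}}+\dfrac{T^{1/4}}{\sqrt n}\Big), & 1-\alpha=\dfrac1{\sqrt T},
\end{cases}
\tag{1}
$$

where, with $0/0:=0$,

$$\delta_T:=\max_{1\le t\le T}\frac{|\langle\nabla f_S(w^t),w^t\rangle|}{\|\nabla f_S(w^t)\|\,\|w^t\|}\in[0,1].$$

Since $\delta_T$ is random and the left side of (1) is not, we read $\delta_T$ in (1) as an almost sure upper bound on this maximum. Our results cover that reading and also handle the random quantity itself.

### 1.2. Our Contributions

The route to (1) in [8] uses a convergence theorem (their Theorem 1), Lei's stability-to-generalization theorem (their Lemma 1), and a stability estimate for each decay regime (their Lemma 2). We replace it as follows.

- We derive both cases of the convergence theorem from one standard descent inequality, by keeping the information it gives about $\|w^t\|$.
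- We replace Lei's theorem and both stability estimates by two inequalities with proofs of a few lines. Only one dataset and one trajectory appear.
- We obtain explicit constants and smaller statistical terms. The condition $L\le1$ is removed, and the large-decay bound needs no bound on the gradients.

The complete proofs are in the Appendix and invoke no result from [8] or from stability theory. We do not treat the sign-based extension in [8].

**Notations.** The norm is Euclidean, and $\lambda:=(1-\alpha)/\gamma$. The dataset, the starting point and the indices $i_1,i_2,\dots$ are mutually independent. We take $\mathbb E\|w^1\|^2$ and $\Delta:=\mathbb E[f_S(w^1)-\inf f_S]$ to be finite. The notation $\mathcal O(\cdot)$ may hide these two quantities and the constants $L,\sigma,G$ below.

## 2. Additional Related Works

**Weight Decay.** For SGD, weight decay has long been known to coincide with $\ell_2$ regularization [5, 7]. Xie et al. [9] analyze convergence for the regularized objective under bounded gradients, while Sun et al. [8] treat the unregularized one. Apte [1] proves asymptotic stationarity when the decay scales with the squared learning rate, assuming iterates bounded in mean square. Our descent inequality is that of Ghadimi and Lan [3], applied to the regularized objective.

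**Generalization of Nonconvex Algorithms.** Lei [6] bounds $\mathbb E\|\nabla f-\nabla f_S\|$ at an algorithm's output by its stability in gradients, and obtains the rate $n^{-1/6}$ for SGD. That method, extended to heavy-tailed noise by Chen et al. [2], resamples individual examples and estimates the cross terms of a second moment. The idea of exploiting the independence of SGD from examples it has not sampled comes from Hardt, Recht and Singer [4] and from Lei [6], who derives stability of order $T/n$ in function values and $\sqrt{T/n}$ in gradients. Our Lemma 1 uses their idea, but averages over the unsampled examples before taking the norm.

We know of no earlier proof of (1) other than that of [8]. Our comparison is with the argument laid out in its main text, as we have not examined the calculations in its supplement.

## 3. One Descent Inequality Gives Convergence

### 3.1. Assumptions for Convergence Analysis

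In this section $S$ may be fixed or random. The assumptions are those of [8].

**Assumption 1.** *For every $\xi$, the map $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.*

**Assumption 2.** *Almost surely, $\frac1n\sum_{i=1}^n\|\nabla f(w;\xi_i)-\nabla f_S(w)\|^2\le\sigma^2$ for all $w$.*

### 3.2. Main Convergence Results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\gamma(L+\lambda)\le1$. Put*

$$R:=\frac{2\Delta+\lambda\,\mathbb E\|w^1\|^2}{\gamma T}+(L+\lambda)\gamma\sigma^2 .$$

*(a) If $1-\alpha\le\frac1{2T}$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f_S(w^t)\|^2\le3R.$$

*(b) If $1-\alpha=\gamma$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[(1-\delta_T)\big(\|\nabla f_S(w^t)\|^2+\|w^t\|^2\big)\Big]\le R.$$

This contains [8, Theorem 1]. The first regime there also assumes $1-\alpha\le\gamma^2$, which gives $\lambda\le\sqrt{1-\alpha}$. The second has $\lambda=1$. Hence $\gamma\le1/(L+1)$ is small enough in both. For $w^1=0$, and with $\delta_T\le\delta<1$ almost surely in (b), our bounds on the mean squared gradient give respectively

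$$\frac{6\Delta}{\gamma T}+3L\gamma\sigma^2+3\sqrt{1-\alpha}\,\gamma\sigma^2
\qquad\text{and}\qquad
\frac{2\Delta}{(1-\delta)\gamma T}+\frac{(L+1)\gamma\sigma^2}{1-\delta}.$$

Up to numerical factors, these are the bounds of [8] with $L$ in place of $L^2$, a change that affects only the hidden constant. A nonzero start adds at most the constant $\mathbb E\|w^1\|^2$ to $2\Delta$. Section 5 shows that the first power of $L$ and a dependence on the start are both necessary.

## 4. Generalization Does Not Need Stability

### 4.1. Setup for Generalization Analysis

From now on $S\sim\mathcal D^n$. The remaining assumptions of [8] are the following.

**Assumption 3.** *$\|\nabla f(w;\xi)\|\le G$ for all $w$ and $\xi$.*

**Assumption 4.** *$\mathbb E_{\xi\sim\mathcal D}\|\nabla f(w;\xi)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.*

Either of these, together with Assumption 1, gives $\nabla f(w)=\mathbb E_\xi\nabla f(w;\xi)$ by dominated convergence. We pass from $\nabla f_S$ to $\nabla f$ with one lemma for each regime.

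**Lemma 1.** *Under Assumptions 1 and 3, for every $t\le T$,*

$$\mathbb E\|\nabla f(w^t)\|\le\mathbb E\|\nabla f_S(w^t)\|+2G\min\{1,T/n\}.$$

**Lemma 2.** *Under Assumptions 1 and 4, the variable $Z:=\|\nabla f(0)-\nabla f_S(0)\|$ satisfies $\mathbb EZ\le\sigma/\sqrt n$, and for every $w$,*

$$\|\nabla f(w)\|\le\|\nabla f_S(w)\|+2L\|w\|+Z.$$

Lemma 2 suffices for large decay because Theorem 1(b) bounds the weights at the same rate as the empirical gradient.

### 4.2. Main Results for Generalization of SGDW

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\gamma=1/\sqrt T$, and $T\ge(L+1)^2$. Put $C:=\big(2\Delta+\mathbb E\|w^1\|^2+(L+1)\sigma^2\big)^{1/2}$.*

*(a) If $1-\alpha\le\frac1{2T}$ and Assumption 3 holds, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|\le\frac{\sqrt3\,C}{T^{1/4}}+2G\min\Big\{1,\frac Tn\Big\}.$$

*(b) If $1-\alpha=1/\sqrt T$, Assumption 4 holds, and $\kappa:=\mathbb E\big[\frac1{1-\delta_T}\big]<\infty$, then*

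$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|\le\frac{C\sqrt{(1+4L^2)\kappa}}{T^{1/4}}+\frac\sigma{\sqrt n}.$$

Theorem 2 implies (1) for all $T$ and $n$. In (a), use $\min\{1,x\}\le\sqrt x$. In (b), an almost sure bound $\delta_T\le\delta<1$ gives $\kappa\le1/(1-\delta)$, and $1\le T^{1/4}$. When $L\le1$, the condition on $T$ can fail only for $T\le3$. In that case Assumption 3 bounds the left side of (1) by $G\le2G/T^{1/4}$.

Taking $T$ of order $n^{4/5}$ in (a) gives the rate $n^{-1/5}$, compared with $n^{-1/6}$ in [6, 8]. Plain SGD, with $\alpha=1$, is included.

The proof also shows a limitation of the large-decay bound. Since $\|\nabla f(0)\|\le\|\nabla f_S(w^t)\|+L\|w^t\|+Z$, the proof of (b) bounds $\|\nabla f(0)\|$ by the same right side. Thus (b), and with it the second line of (1), can be small only when the origin is already nearly stationary for $f$.

## 5. Examples on the Form of the Bounds

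These examples explain where our statements differ in form from those of [8]. They are not used in the proofs.

**Randomness of $\delta_T$.** Let $f((x,y);\xi)=\sin x+\xi\sin y$ with $\xi$ uniform on $\{\pm1\}$, so that $L=\sigma=1$ and $G=\sqrt2$. Take $w^1=0$, $1-\alpha=\gamma=1/\sqrt T$, and $n=T$ even. The first coordinate follows $x_{t+1}=(1-\gamma)x_t-\gamma\cos x_t$ and stays in $[-1,0]$. Hence $\|\nabla f(w^t)\|\ge\cos1$ always.

With positive probability, $S$ is balanced and every sampled example equals $1$. Then $w^t=(x_t,x_t)$ and $\nabla f_S(w^t)=(\cos x_t,0)$, so $\delta_T=1/\sqrt2$. Substituting this realized value in (1) would give $\cos1=\mathcal O(T^{-1/4})$. A bound in expectation therefore cannot use an arbitrary realization of $\delta_T$. Appendix C gives a bound in probability that does use the realized value.

**The starting point.** Let $f((x,y);\xi)=\frac12(x-1)^2$, $w^1=(1,1)$ and $\alpha<1$. Then $\Delta=0$ and there is no noise. Also $\delta_T<1$, because the second coordinate $\alpha^{t-1}$ never vanishes. Yet $\nabla f_S(w^2)=(\alpha-1,0)\ne0$. So the term in $w^1$ cannot be dropped from $R$.

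**The power of $L$.** Let $f(w;\xi)=\frac L2w^2+\xi w$, $S=(\sigma,-\sigma)$, $w^1=0$ and $\alpha=1-\frac1{2T}$, with $\gamma<1/L$ fixed. Writing $q=\alpha-\gamma L$, we have

$$\mathbb E(w^t)^2=\gamma^2\sigma^2\,\frac{1-q^{2t-2}}{1-q^2}.$$

As $T\to\infty$, the mean squared gradient tends to $L\gamma\sigma^2/(2-\gamma L)$. So a bound written with $L^2\gamma\sigma^2$ must hide a factor of order $1/L$ when $L$ is small.

## 6. Conclusion

The convergence and generalization theorems of [8] for SGDW follow from one descent inequality and two elementary comparisons of $\nabla f$ with $\nabla f_S$. Under small decay, the unsampled examples supply the comparison. Under large decay, the angle condition keeps the iterates near the origin on average, so comparing the gradients at that one point is enough.

## Appendix

Write $\overline{\mathbb E}X_t:=\frac1T\sum_{t=1}^T\mathbb EX_t$. This is an expectation in which $t$ is also uniformly random, so the Cauchy–Schwarz inequality applies to it.

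### A. Proof of Theorem 1

Let $F(w):=f_S(w)-\inf f_S+\frac\lambda2\|w\|^2$ and $K:=L+\lambda$. Then $F(w)\ge\frac\lambda2\|w\|^2\ge0$. Since $\nabla F$ is $K$-Lipschitz,

$$F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\tfrac K2\|u\|^2.$$

The update is $w^{t+1}=w^t-\gamma(g^t+\lambda w^t)$. Given $S$ and $w^t$, the vector $g^t+\lambda w^t$ has mean $\nabla F(w^t)$ and variance at most $\sigma^2$. Therefore

$$\mathbb E[F(w^{t+1})\mid S,w^t]\le F(w^t)-\gamma\|\nabla F(w^t)\|^2+\frac{K\gamma^2}2\big(\|\nabla F(w^t)\|^2+\sigma^2\big).$$

Use $K\gamma\le1$, take expectations and sum. For every $0\le k\le T$,

$$\mathbb EF(w^{k+1})+\frac\gamma2\sum_{t=1}^k\mathbb E\|\nabla F(w^t)\|^2\le\mathbb EF(w^1)+\frac{K\gamma^2\sigma^2T}2=\frac{\gamma TR}2. \tag{2}$$

In particular, $\overline{\mathbb E}\|\nabla F(w^t)\|^2\le R$.

**(a)** By (2) with $k=t-1$,

$$\mathbb E\|\lambda w^t\|^2\le2\lambda\,\mathbb EF(w^t)\le\lambda\gamma TR=(1-\alpha)TR\le R/2.$$

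Since $\nabla f_S(w)=\nabla F(w)-\lambda w$,

$$\overline{\mathbb E}\|\nabla f_S(w^t)\|^2\le2\,\overline{\mathbb E}\|\nabla F(w^t)\|^2+2\,\overline{\mathbb E}\|\lambda w^t\|^2\le3R.$$

**(b)** Here $\lambda=1$. With $a=\nabla f_S(w^t)$, the definition of $\delta_T$ gives

$$\|\nabla F(w^t)\|^2=\|a+w^t\|^2\ge\|a\|^2+\|w^t\|^2-2\delta_T\|a\|\|w^t\|\ge(1-\delta_T)\big(\|a\|^2+\|w^t\|^2\big).$$

Apply $\overline{\mathbb E}$. ∎

### B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $I=\{i_1,\dots,i_{t-1}\}$, and let $\mathcal H$ be the $\sigma$-field generated by $w^1$ and the pairs $(i_s,\xi_{i_s})$ for $s<t$. Given $\mathcal H$, the point $w^t$ is fixed. Each $\xi_i$ with $i\notin I$ still has law $\mathcal D$, by independence. Hence

$$\mathbb E[\nabla f_S(w^t)\mid\mathcal H]=\nabla f(w^t)+\frac1n\sum_{i\in I}\big(\nabla f(w^t;\xi_i)-\nabla f(w^t)\big).$$

The last term has norm at most $2G|I|/n\le2G\min\{1,T/n\}$. By Jensen's inequality,

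$$\|\nabla f(w^t)\|\le\mathbb E\big[\|\nabla f_S(w^t)\|\,\big|\,\mathcal H\big]+2G\min\{1,T/n\}.$$

Take expectations. ∎

**Proof of Lemma 2.** The vector $\nabla f_S(0)$ is the average of $n$ independent vectors with mean $\nabla f(0)$ and variance at most $\sigma^2$. Thus $(\mathbb EZ)^2\le\mathbb EZ^2\le\sigma^2/n$. The map $\nabla f-\nabla f_S$ is $2L$-Lipschitz, so its norm at $w$ is at most $Z+2L\|w\|$. ∎

### C. Proof of Theorem 2

In both regimes $\lambda\le1$. Hence $\gamma(L+\lambda)\le1$, and Theorem 1 applies with $R\le C^2/\sqrt T$.

**(a)** Cauchy–Schwarz and Theorem 1(a) give $\overline{\mathbb E}\|\nabla f_S(w^t)\|\le\sqrt{3R}$. Now average Lemma 1 over $t$.

**(b)** Let $X_t:=\big(\|\nabla f_S(w^t)\|^2+\|w^t\|^2\big)^{1/2}$. Lemma 2 and Cauchy–Schwarz in $\mathbb R^2$ give

$$\|\nabla f(w^t)\|\le\sqrt{1+4L^2}\,X_t+Z. \tag{3}$$

By Cauchy–Schwarz and Theorem 1(b),

$$\overline{\mathbb E}X_t\le\sqrt{\kappa\;\overline{\mathbb E}\big[(1-\delta_T)X_t^2\big]}\le\sqrt{\kappa R}.$$

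Apply $\overline{\mathbb E}$ to (3) and use $\mathbb EZ\le\sigma/\sqrt n$. ∎

**Remark (the realized value of $\delta_T$).** In (b), one may instead apply Markov's inequality to $Z$ and to $\frac1T\sum_t(1-\delta_T)X_t^2$, each at level $\eta/2$. Then (3) gives, with probability at least $1-\eta$ and with no assumption on $\kappa$,

$$\frac1T\sum_{t=1}^T\|\nabla f(w^t)\|\le\frac{C\sqrt{2(1+4L^2)/\eta}}{\sqrt{1-\delta_T}\,T^{1/4}}+\frac{2\sigma}{\eta\sqrt n},$$

where the right side is $+\infty$ if $\delta_T=1$.
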